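\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rad}{rad}

\begin{document}

\title{Annealed Dual Averaging Methods and the Exact Cost of a Non-Convex Regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider minimizing $F+G$, where $F$ is smooth and known through sampled gradients, and $G$ is an arbitrary non-convex regularizer with bounded domain, known through its proximal map. We show that a variant of extended regularized dual averaging (XRDA) with a slowly decreasing backward step size has a global guarantee. For convex $F$, it finds in polynomially many steps a point whose objective exceeds the optimum of the convex relaxation by at most $\frac12\int_0^\infty v(t)\,dt+\epsilon$. Here $v(t)$ is the squared size of the largest jump of the proximal map along which $F$ has curvature at least $t$. For non-convex $F$ the same bound holds relative to the starting point. Conversely, for every profile $v$, improving on this integral requires exponentially many proximal steps in the worst case, even when the relaxation is exact. As applications, we obtain optimal trade-offs between accuracy and sparsity or rank, and we determine up to a factor of four how well integrality gaps of convex quadratics can be attained with a linear optimization oracle.
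\end{abstract}

\section{Introduction}
Many problems in machine learning ask for a model with small loss and a prescribed structure, such as few non-zero weights, low rank, or weights from a small alphabet. They can be written as
\begin{equation}\label{problem}
 \min_x~[f(x)=F(x)+G(x)],
\end{equation}
where the loss $F$ is accessed through sampled gradients and the regularizer $G$ through its proximal map, or backward step. The regularizers which describe these structures exactly are not convex. In this paper we determine what objective value can be guaranteed for such a $G$ with polynomially many gradient and backward steps.

Our starting point is the XRDA method of Siegel and Xu \cite{SX}, whose Euclidean form is
\begin{equation}\label{xrda}
 q_n\in\prox_{\gamma_nG}(z_n),\qquad z_{n+1}=(1-\mu_n)z_n+\mu_nq_n-s_ng_n,\qquad \gamma_{n+1}=(1-\mu_n)\gamma_n+s_n,
\end{equation}
with $g_n$ a gradient sample. Taking $\mu_n=1$ gives forward-backward splitting, and $\mu_n=0$ gives regularized dual averaging \cite{Nesterov,Xiao}. The choice $\mu_n=s_n/\gamma$ holds the backward step at any desired value $\gamma$, however small the forward step $s_n$ is. Siegel and Xu analyze \eqref{xrda} for convex problems. They also point out that BinaryConnect \cite{BC} and BinaryRelax \cite{BR} are instances of it with non-convex $G$, a case which their theorem does not cover.

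For non-convex problems, the general theory of proximal methods gives stationary points \cite{XJY,QJM}, and these can be very poor. Analyses of BinaryConnect give an error floor \cite{Li}, relate it to conditional gradient methods \cite{Dockhorn}, or replace $G$ by a convex function \cite{PARQ}. Sharper global bounds are known for special structures, each with its own algorithms. Examples are the Shapley-Folkman bounds for separable problems \cite{Starr,AE,DA}, the Barvinok-Pataki bound for rank \cite{Barvinok,Pataki}, and discrepancy bounds for the cube \cite{Bansal,Larsen,DiscQuant}.

We show that control of the backward step yields one bound for all $G$. When $G$ is not convex its proximal map has jumps. We call the faces of the convex hulls of the sets $\prox_{\gamma G}(z)$ \emph{cells}. Let $v(t)$ be the largest squared radius of a cell, with $\gamma\le 1/t$, on which $F$ has curvature at least $t$ in \emph{every} direction. Let $G_0$ be the convex envelope of $G$. For convex $F$, Theorem \ref{main} shows that an annealed version of XRDA returns, after polynomially many steps, a point $q$ with
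\begin{equation}\label{intro-bound}
 \E f(q)\le\min_x\,[F(x)+G_0(x)]+\frac12\int_0^\infty v(t)\,dt+\epsilon .
\end{equation}
For non-convex $F$ the minimum is replaced by the value at the starting point, which could be a trained dense model. No separability or regularity of $G$ is assumed.

Theorem \ref{lower} shows that \eqref{intro-bound} is the exact worst-case limit of efficient proximal methods. For every profile $v$ there are convex quadratic problems whose relaxation has no gap at all, but on which every algorithm with subexponentially many backward steps loses $\frac12\int v-\epsilon$.

We give two applications. First, suppose the Hessian eigenvalues of a convex $F$ decay like $i^{-a}$, with $a>\frac12$, and $F$ has a minimizer of bounded nuclear norm. Then the method reaches error $O(k^{-1-2a})$ with rank $O(k)$, and this rate is optimal. Second, consider a convex quadratic on any compact subset of the unit sphere, which after scaling includes every family of $0/1$ vectors. If its integrality gap is at most $\Gamma$ for all linear terms, then the best guarantee available with polynomially many linear optimizations is of order $\Gamma\log(1/\Gamma)$.

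Several ideas in the proofs have earlier sources. Deforming a convex relaxation into the original problem is the graduated non-convexity heuristic \cite{BZ,ZBV,STP}. The connection between dual averaging and conditional gradient steps appears in \cite{Bach,Dockhorn}, and conditional gradient steps with averaged samples in \cite{MHK}. Moving along a direction of low curvature until a smaller face is reached is a standard device in discrepancy theory \cite{BF,Larsen,PV}, and Subag \cite{Subag} integrates such curvatures for spherical spin glasses. Noise is known to avoid saddle points of smooth functions \cite{Ge} and of Moreau envelopes which are smooth near the saddle \cite{DDD}. Hiding a random direction from an oracle is a classical lower bound technique \cite{NY}. To our knowledge, the profile $v$, the guarantee for arbitrary $G$, and the matching lower bound are new.

Section \ref{setup} states our assumptions and defines $v$. Section \ref{fixed} identifies what XRDA computes when $G$ is non-convex and the backward step is fixed. Section \ref{annealed} presents the annealed method and proves its guarantee. The lower bounds are in Section \ref{lower-section} and the applications in Section \ref{applications}.

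\section{Notation and Setup}\label{setup}
We work in $\R^d$ with the Euclidean norm $|\cdot|$, and refer to \cite{Rock} for the basic properties of faces of convex sets. Fix $M\ge1$. We assume that $G:\R^d\to[0,M]\cup\{\infty\}$ is lower semicontinuous and that its domain is a non-empty subset of the unit ball. Then $\dom G$ and $D=\conv(\dom G)$ are compact. A backward step returns an arbitrary element of the non-empty compact set
\[
 \prox_{\gamma G}(z)=\arg\min_q\Big(\gamma G(q)+\tfrac12|q-z|^2\Big).
\]
We assume that $F$ is $C^2$ near $D$, and that on $D$ its Hessian has operator norm at most $1$ and is $M$-Lipschitz. For $x\in D$ we can draw independent samples $g(x,\xi)$ with
\[
 \E_\xi\, g(x,\xi)=\nabla F(x),\qquad \E_\xi|g(x,\xi)|^2\le M^2 .
\]

For $\theta\ge0$ and $x\in D$, the proximal hull of $G$ is
\begin{equation}\label{hull}
 G_\theta(x)=\min\Big\{\E\, G(q)+\frac\theta2\E|q-x|^2~:~q\text{ is a finitely supported random vector with }\E q=x\Big\}.
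\end{equation}
The function $K_\theta=G_\theta+\frac\theta2|\cdot|^2$, taken to be $\infty$ outside $D$, is the convex envelope of $G+\frac\theta2|\cdot|^2$. It is lower semicontinuous and the minimum in \eqref{hull} is attained \cite[Corollary 3.47]{RW}. Random vectors in the unit ball have variance at most $1$, so on $D$
\begin{equation}\label{hull-monotone}
 G_\theta\le G\qquad\text{and}\qquad 0\le G_{\theta'}-G_\theta\le\tfrac12(\theta'-\theta)\quad\text{for }\theta\le\theta'.
\end{equation}

We will use the following link with the backward step. Let $\theta>0$ and $\Pi=\prox_{G/\theta}(z)$. Let $\ell$ be the largest affine function with gradient $\theta z$ which lies below $G+\frac\theta2|\cdot|^2$. These two functions agree exactly on $\Pi$. Hence $\ell\le K_\theta$, with equality exactly on $\conv\Pi$. In other words,
\begin{equation}\label{link}
 \theta z\in\partial K_\theta(x)\iff x\in\conv\Pi,\qquad K_\theta=\ell\text{ on }\conv\Pi,\qquad G+\tfrac\theta2|\cdot|^2=\ell\text{ on }\Pi .
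\end{equation}

A \emph{$\gamma$-cell} is a non-empty face of $\conv\prox_{\gamma G}(z)$ for some $z$, the whole set included. A cell $C$ is \emph{$t$-stiff} if there is an $x\in D$ such that $\langle u,\nabla^2F(x)u\rangle\ge t|u|^2$ for all $u\in C-C$. Write $\rad C$ for the radius of the smallest ball containing $C$. The \emph{profile} of the problem is
\begin{equation}\label{profile}
 v(t)=\sup\big\{(\rad C)^2~:~C\text{ is a $t$-stiff $\gamma$-cell for some }\gamma\le1/t\big\},\qquad t>0 .
\end{equation}
It is non-increasing, takes values in $[0,1]$, and vanishes for $t>1$.

The two normalizations above lose nothing. If the domain has radius $R$ and the Hessian is bounded by $L$, we pass to $f(Rx)/(LR^2)$. This problem has profile $v(Lt)/R^2$, so $\int v$ scales in the same way as $f$.

Here are two simple examples. If $G$ is convex, every cell is a point and $v=0$. Next, let $G$ be the indicator function of $\{\pm d^{-1/2}\}^d$, let $e$ be one of these vertices, and let $F(x)=\frac12\langle e,x\rangle^2$. The cells are the faces of the cube, and only vertices and edges can be stiff. This gives $\frac12\int v=1/(2d^2)$. By comparison, a random vertex has expected loss $1/(2d)$, and $e$ is a fixed point of projected gradient descent with loss $1/2$ for every step size below $1$.

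\section{Extended Regularized Dual Averaging and the Proximal Hull}\label{fixed}
Fix a backward step $\gamma=1/\theta$ with $0<\theta\le2$, and a point $y\in\R^d$ which we call the anchor. Given $x_1\in D$ and $\bar g_1\in\R^d$, consider the iteration
\begin{equation}\label{epoch}
\begin{aligned}
 z_n&=x_n-\gamma\big(\bar g_n+10(x_n-y)\big),&\qquad q_n&\in\prox_{\gamma G}(z_n),\\
 \bar g_{n+1}&=(1-\mu)\bar g_n+\mu\, g(x_n,\xi_n),& x_{n+1}&=(1-\mu)x_n+\mu q_n .
\end{aligned}
\end{equation}
With $s=\mu\gamma$, these relations give
\[
 z_{n+1}=(1-\mu)z_n+\mu q_n-s\big(g(x_n,\xi_n)+10(q_n-y)\big).
\]
This is the XRDA iteration \eqref{xrda} for $F+5|\cdot-y|^2+G$, with one change: the gradient of $F$ is sampled at the running average $x_n$ instead of at $q_n$. Proposition \ref{vertex} below shows that a change of this kind is necessary. We call $N=\lceil\mu^{-1}\log\mu^{-1}\rceil$ steps of \eqref{epoch} an \emph{epoch}.

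The points $q_n$ need not converge, but their average approaches the minimizer $\hat x(y)$ of
\[
 \Psi_y(x)=F(x)+G_\theta(x)+5|x-y|^2,
\]
which is $7$-strongly convex on $D$. So the backward step size selects which relaxation of $G$ the method solves.

\begin{lemma}\label{inner}
Let $\mu\le\frac12$. Suppose that $x_1\in D$, $\bar g_1$ and $y$ are determined before the epoch, with $\E|\bar g_1|^2\le M^2$ and $\E|y|^2\le9$. Then, for an absolute constant $C$,
\[
 \E\big(|x_{N+1}-\hat x(y)|^2+|\bar g_{N+1}-\nabla F(\hat x(y))|^2\big)\le CM^2\mu .
\]
\end{lemma}
\begin{proof}
Put $x^*=\hat x(y)$, $h_n=x_n-x^*$ and $p_n=\bar g_n-\nabla F(x^*)$. By convexity, $x_n\in D$ and $\E|\bar g_n|^2\le M^2$ for all $n$. Define
\[
 S_n(x)=\langle\bar g_n,x\rangle+5|x-y|^2-\tfrac\theta2|x|^2,\qquad W_n(x)=(S_n+K_\theta)(x)-(S_n+K_\theta)(x^*).
\]
The quadratic $S_n$ has Hessian $(10-\theta)I$, and $\nabla S_n(x_n)=-\theta z_n$. By \eqref{link}, $q_n$ minimizes $\langle\nabla S_n(x_n),\cdot\rangle+K_\theta$. Using the convexity of $K_\theta$ and $|q_n-x_n|\le2$, we get
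\begin{align*}
 W_n(x_{n+1})&\le W_n(x_n)+\mu\big(\langle\nabla S_n(x_n),q_n-x_n\rangle+K_\theta(q_n)-K_\theta(x_n)\big)+20\mu^2\\
 &\le W_n(x_n)+\mu\big(\langle\nabla S_n(x_n),x^*-x_n\rangle+K_\theta(x^*)-K_\theta(x_n)\big)+20\mu^2\\
 &\le(1-\mu)W_n(x_n)-4\mu|h_n|^2+20\mu^2 .
\end{align*}
The point $x_{n+1}$ does not depend on $\xi_n$, and $|\nabla F(x_n)-\nabla F(x^*)|\le|h_n|$. Therefore
\begin{align*}
 \E\big(W_{n+1}(x_{n+1})-W_n(x_{n+1})\big)&=\mu\,\E\langle\nabla F(x_n)-\bar g_n,h_{n+1}\rangle\le\mu\,\E\big(|h_n|^2+|p_n||h_n|\big)+4M\mu^2,\\
 \E|p_{n+1}|^2&\le(1-2\mu)\E|p_n|^2+2\mu\,\E|p_n||h_n|+4M^2\mu^2 .
\end{align*}
Let $L_n=W_n(x_n)+|p_n|^2$. We add the three estimates and use $3|p_n||h_n|\le3|h_n|^2+|p_n|^2$ to obtain
\[
 \E L_{n+1}\le(1-\mu)\E L_n+28M^2\mu^2 .
\]
Since $\E L_1=O(M^2)$ and $(1-\mu)^N\le\mu$, this gives $\E L_{N+1}=O(M^2\mu)$.

Finally, $W_n-\langle p_n,\cdot-x^*\rangle$ is $8$-strongly convex and has the same optimality condition at $x^*$ as $\Psi_y$. It is therefore minimized at $x^*$, and so $L_n\ge4|h_n|^2-|p_n||h_n|+|p_n|^2\ge\frac12(|h_n|^2+|p_n|^2)$.
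\end{proof}

\section{Annealed Extended Regularized Dual Averaging}\label{annealed}
For small $\theta$ the function $G_\theta$ is close to the convex envelope. For $\theta\ge1$, as we will see, one forward-backward step turns any $x$ into a point $q$ with $f(q)\le F(x)+G_\theta(x)$. So we raise $\theta$ slowly from $\epsilon$ to $1+\epsilon$, and let a randomly perturbed anchor follow the iterates. The resulting method is given in Table \ref{method}.

\begin{table}[h]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Data:} a point $\bar x\in D$, an accuracy $\epsilon\in(0,\frac12]$, and a step size $\alpha$.

\textbf{Parameters:} $\sigma=\big(\frac{\epsilon^2}{100Md}\big)^2$, $\mu=\alpha^2$, $T=\lceil2\epsilon^{-2}\alpha^{-1}\log\alpha^{-1}\rceil$, $J=\lceil\alpha^{-6/7}\rceil$, $\theta_j=\epsilon+j/J$.

\smallskip
$w\gets\bar x$, $x\gets\bar x$, $\bar g\gets0$.

\textbf{for} stages $j=0,\dots,J-1$, \textbf{repeat} $T$ times:

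\qquad $y\gets w+\sigma\eta$, where $\eta$ is a fresh standard Gaussian vector;

\qquad update $(x,\bar g)$ by one epoch of \eqref{epoch} with anchor $y$ and $\gamma=1/\theta_j$;

\qquad $w\gets w+10\alpha(x-y)$.

Draw $y\gets w+\sigma\eta$ once more and run one epoch with $\gamma=1/\theta_J$.

\textbf{return} $q\in\prox_{\gamma G}(x-\gamma\bar g)$.
\end{minipage}}
\caption{The Annealed XRDA Method}\label{method}
\end{table}

\begin{theorem}\label{main}
There is an absolute constant $c$ with the following property. Let $F$ and $G$ be as in Section \ref{setup} and let $\alpha=(\epsilon/(Md))^c$. Then the method in Table \ref{method} uses at most $\alpha^{-5}$ gradient samples and backward steps, and its output satisfies
\begin{equation}\label{main-1}
 \E f(q)\le F(\bar x)+G_0(\bar x)+\frac12\int_0^\infty v(t)\,dt+10\epsilon .
\end{equation}
If $F$ is $\nu$-strongly convex on $D$, where $0\le\nu\le1$, then for every $\bar x$ we also have
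\begin{equation}\label{main-2}
 \E f(q)\le\min_{D}\,(F+G_\nu)+\frac12\int_\nu^\infty v(t)\,dt+10\epsilon .
\end{equation}
\end{theorem}
By \eqref{hull-monotone} the minimum in \eqref{main-2} is at most $\min f$, so \eqref{main-2} bounds the distance from the global optimal value. The method uses no knowledge of $v$ or $\nu$.

The proof follows the Moreau envelope of $F+G_\theta$ and its Gaussian smoothing,
\[
 e_\theta(y)=\min_x\Psi_y(x),\qquad \phi_\theta(w)=\E\, e_\theta(w+\sigma\eta).
\]
By strong convexity $\hat x$ is $\frac{10}7$-Lipschitz. Hence $\nabla e_\theta(y)=10(y-\hat x(y))$ and $\nabla\phi_\theta$ are $25$-Lipschitz. For a unit vector $u$, Gaussian integration by parts gives
\begin{equation}\label{stein}
 \langle u,\nabla^2\phi_\theta(w)u\rangle=\sigma^{-1}\E\langle u,\nabla e_\theta(w+\sigma\eta)\rangle\langle u,\eta\rangle=\sigma^{-2}\E\, e_\theta(w+\sigma\eta)\big(\langle u,\eta\rangle^2-1\big).
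\end{equation}
Thus $\nabla^2\phi_\theta$ is $(25/\sigma)$-Lipschitz. Together with \eqref{hull-monotone} we also get, for $\theta\le\theta'\le2$,
\begin{equation}\label{theta-change}
 0\le\phi_{\theta'}-\phi_\theta\le\tfrac12(\theta'-\theta),\qquad\|\nabla^2\phi_{\theta'}-\nabla^2\phi_\theta\|\le\sigma^{-2}(\theta'-\theta).
\end{equation}

We will show that $\phi_\theta(w)$ grows in $\theta$ at a rate of at most about $v(\theta)/2$ unless $\phi_\theta$ has negative curvature at $w$, and that the method rarely visits such points. The first step splits the variance in \eqref{hull} into a stiff part and a part with low curvature.

\begin{lemma}\label{walk}
Let $0<t\le\theta\le\theta'$ and $x_0\in\conv\prox_{G/\theta}(z)$. There is a finitely supported random vector $U$ with $\E U=0$ and $x_0+U\in D$ such that
\[
 \E K_\theta(x_0+U)=K_\theta(x_0),\qquad \E\langle U,\nabla^2F(x_0)U\rangle\le t\,\E|U|^2,
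\]
\[
 G_{\theta'}(x_0)\le G_\theta(x_0)+\tfrac12(\theta'-\theta)\big(v(t)+\E|U|^2\big).
\]
\end{lemma}
\begin{proof}
Let $\Pi=\prox_{G/\theta}(z)$. We run a martingale in $\conv\Pi$ starting from $x_0$. The current point lies in the relative interior of a unique face. If this face is $t$-stiff, we stop. Otherwise it has a direction $u$ with $\langle u,\nabla^2F(x_0)u\rangle<t|u|^2$. We then move to one of the two ends of the chord of the face in the direction $u$, with probabilities chosen so that the mean step is zero. Each step lowers the dimension of the face, and points are stiff. So the walk stops after at most $d$ steps, at a point $x_0+U$.

The first claim holds because $K_\theta$ is affine on $\conv\Pi$. The second follows from the orthogonality of martingale increments.

The final face $C$ is the convex hull of $C\cap\Pi$. Given $U$, we can therefore draw $q\in C\cap\Pi$ with mean $x_0+U$, and its conditional variance is at most $(\rad C)^2\le v(t)$. Then $\E q=x_0$ and $\E|q-x_0|^2\le v(t)+\E|U|^2$. Since $q\in\Pi$, \eqref{link} shows that $q$ attains the minimum in \eqref{hull} for $G_\theta(x_0)$. Using the same $q$ for $G_{\theta'}(x_0)$ gives the third claim.
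\end{proof}

The direction $U$ may vary wildly with $x_0$, because $G$ has no regularity. The next proof uses the convexity of $K_\theta$ to show that a single $U$ nevertheless serves for all nearby anchors.

\begin{lemma}\label{growth}
If $\epsilon<\theta\le\theta'\le2$ and $\nabla^2\phi_\theta(w)\succeq-\epsilon^2I$, then
\[
 \phi_{\theta'}(w)-\phi_\theta(w)\le(\theta'-\theta)\big(\tfrac12v(\theta-\epsilon)+\epsilon\big).
\]
\end{lemma}
\begin{proof}
Fix $y_0$ and let $x_0=\hat x(y_0)$. The optimality condition shows that $\partial K_\theta(x_0)$ is non-empty. By \eqref{link} we may apply Lemma \ref{walk} with $t=\theta-\epsilon$. The resulting $U$ has $|U|\le2$ and $\E|U|^2\le1$, and
\begin{equation}\label{growth-1}
 e_{\theta'}(y_0)-e_\theta(y_0)\le\tfrac12(\theta'-\theta)\big(v(\theta-\epsilon)+\E|U|^2\big).
\end{equation}
It remains to bound $\E|U|^2$.

Take any $y$, and put $x=\hat x(y)$, $r=\sigma^{3/2}$ and $x'=(1-r)x+rx_0$. Let $S=F-\frac\theta2|\cdot|^2$. We use $x'+rU=(1-r)x+r(x_0+U)$ as a trial point for the anchor $y+rU$. This gives
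\[
 e_\theta(y+rU)\le S(x'+rU)+(1-r)K_\theta(x)+rK_\theta(x_0+U)+5|x'-y|^2 .
\]
The segment from $x'$ to $x'+rU$ lies in $D$, within distance $2|y-y_0|+2r$ of $x_0$. By Taylor's theorem and Lemma \ref{walk},
\[
 \E S(x'+rU)\le S(x')-\tfrac12\epsilon r^2\E|U|^2+Mr^2(|y-y_0|+r).
\]
Since $S+5|\cdot-y|^2$ is convex on $D$, it follows that
\[
 \E\, e_\theta(y+rU)\le(1-r)\Psi_y(x)+r\Psi_y(x_0)-\tfrac12\epsilon r^2\E|U|^2+Mr^2(|y-y_0|+r).
\]
Here $\Psi_y(x)=e_\theta(y)$. Moreover, $\Psi_{y_0}(x_0)\le\Psi_{y_0}(x)$ implies
\[
 \Psi_y(x_0)-\Psi_y(x)\le10\langle x-x_0,y-y_0\rangle\le15|y-y_0|^2 .
\]
Averaging over $y=w+\sigma\eta$, we obtain
\[
 \E\,\phi_\theta(w+rU)-\phi_\theta(w)\le15r\,\E|y-y_0|^2-\tfrac12\epsilon r^2\E|U|^2+Mr^2(\E|y-y_0|+r).
\]
By our hypothesis and the Lipschitz bound on $\nabla^2\phi_\theta$, the left side is at least $-\frac12\epsilon^2r^2-9r^3/\sigma$. Hence
\[
 \epsilon\,\E|U|^2\le\epsilon^2+18r/\sigma+30r^{-1}\E|y-y_0|^2+2M(\E|y-y_0|+r).
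\]
Now let $y_0$ be an independent copy of $y$, so that $|y-y_0|^2$ has mean $2\sigma^2d$. The right side then has mean at most $\epsilon^2+100Md\sqrt\sigma=2\epsilon^2$. Substituting the bound on $\E|U|^2$ into \eqref{growth-1} and averaging over $y_0$ proves the lemma.
\end{proof}

We turn to the motion of $w$. From now on $P$ denotes a quantity which is independent of $\alpha$ and bounded by an absolute power of $Md/\epsilon$. It may change from line to line. By taking $c$ large we may assume that $\alpha$ is smaller than the reciprocal of any one such quantity.

The update of $w$ can be written as $(1-10\alpha)w+10\alpha(x-\sigma\eta)$. Hence $\E|w|^2\le4$ and $\E|y|^2\le9$ throughout, and Lemma \ref{inner} applies to every epoch. Within stage $j$, write $\phi=\phi_{\theta_j}$ and let $w_0,\dots,w_T$ be the successive values of $w$. Then
\begin{equation}\label{sgd}
 w_{k+1}=w_k-\alpha\big(\nabla\phi(w_k)+\zeta_k+b_k\big),\qquad\zeta_k=\nabla e_{\theta_j}(w_k+\sigma\eta_k)-\nabla\phi(w_k),
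\end{equation}
where $b_k$ is ten times the error of the epoch. The $\zeta_k$ are martingale differences with $\E|\zeta_k|^2\le625\sigma^2d$, and $\E|b_k|^2\le P\alpha^2$ by Lemma \ref{inner}. Since $\nabla\phi$ is $25$-Lipschitz, Young's inequality gives
\begin{equation}\label{descent}
 \E\phi(w_{k+1})\le\E\phi(w_k)-\tfrac\alpha2\E|\nabla\phi(w_k)|^2+P\alpha^2 .
\end{equation}

Put $\tau=\alpha T$. Then $1\le\tau\le P\log\alpha^{-1}$ and $JT\alpha^2\le P\alpha^{1/8}$. The initial value satisfies
\begin{equation}\label{initial}
 \phi_{\theta_0}(\bar x)\le F(\bar x)+G_\epsilon(\bar x)+5\sigma^2d\le F(\bar x)+G_0(\bar x)+\epsilon .
\end{equation}
Also $\phi_\theta\ge F(\bar x)-2M$ everywhere, and by \eqref{theta-change} the changes of $\theta$ add at most $\frac12$ in total. Summing \eqref{descent} over all $JT$ updates therefore yields
\begin{equation}\label{gradient-sum}
 \sum\alpha\,\E|\nabla\phi(w_k)|^2\le P .
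\end{equation}

\begin{lemma}\label{saddle}
Let $B_j$ be the event that $\nabla^2\phi_{\theta_j}(w)$ has an eigenvalue below $-\epsilon^2/2$ at the start of stage $j$. Then $J^{-1}\sum_{j<J}\mathbb P(B_j)\le P\alpha^{1/8}$.
\end{lemma}
\begin{proof}
In stage $j$, let $\Delta_k=w_k-w_0$ and $\delta_j=\max_{k\le T}\E|\Delta_k|^2$. By \eqref{sgd} and the Cauchy-Schwarz inequality,
\[
 \delta_j\le3\tau\sum_{k<T}\alpha\,\E|\nabla\phi(w_k)|^2+P\tau\alpha+P\tau^2\alpha^2 .
\]
With \eqref{gradient-sum}, this gives
\begin{equation}\label{displacement}
 J^{-1}\sum_{j<J}\delta_j\le P\tau\alpha^{6/7}.
\end{equation}

On $B_j$, let $-\lambda$ be the smallest eigenvalue of $\nabla^2\phi(w_0)$ and let $u$ be a corresponding unit eigenvector, chosen measurably. Thus $\epsilon^2/2<\lambda\le25$. The Taylor remainder $\rho_k=\nabla\phi(w_k)-\nabla\phi(w_0)-\nabla^2\phi(w_0)\Delta_k$ satisfies
\[
 |\rho_k|\le P\min(|\Delta_k|,|\Delta_k|^2)\le P|\Delta_k|^{3/2}.
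\]
Set $\omega_k=(1+\alpha\lambda)^{-k-1}$. Solving the recursion \eqref{sgd} in the direction $u$, we find
\begin{equation}\label{duhamel}
 \omega_{T-1}\langle u,\Delta_T\rangle=-\alpha\sum_{k<T}\omega_k\langle u,\nabla\phi(w_0)+\zeta_k+\rho_k+b_k\rangle .
\end{equation}
The choice of $T$ gives $\omega_{T-1}\le\sqrt\alpha$, and hence
\[
 \alpha\lambda\sum_{k<T}\omega_k^2=\frac{1-\omega_{T-1}^2}{2+\alpha\lambda}\in\Big[\frac16,\frac12\Big].
\]

Define $Y=\sqrt\alpha\sum_{k<T}\omega_k\langle u,\eta_k\rangle$ on $B_j$ and $Y=0$ elsewhere. Given the history before the stage, $Y$ is a centered Gaussian variable with variance at most $\epsilon^{-2}$. In particular $\E Y^4\le P$. We multiply \eqref{duhamel} by $Y$ and take expectations. The term containing $\nabla\phi(w_0)$ vanishes. Since $\eta_k$ and $\zeta_k$ are martingale differences, \eqref{stein} gives
\[
 -\alpha\sum_{k<T}\E\big[Y\omega_k\langle u,\zeta_k\rangle\big]=-\sigma\alpha^{3/2}\sum_{k<T}\E\big[1_{B_j}\omega_k^2\langle u,\nabla^2\phi(w_k)u\rangle\big]\ge\frac{\sigma\sqrt\alpha}6\,\mathbb P(B_j)-25\tau\sqrt{\alpha\delta_j}.
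\]
For the other terms, H\"older's inequality gives $\E|Y||\Delta_T|\le P\delta_j^{1/2}$, $\E|Y||\rho_k|\le P\delta_j^{3/4}$ and $\E|Y||b_k|\le P\alpha$. Altogether,
\[
 \mathbb P(B_j)\le P\tau\big(\delta_j^{1/2}+\alpha^{-1/2}\delta_j^{3/4}+\alpha^{1/2}\big).
\]
By \eqref{displacement} and Jensen's inequality, the average over $j$ is at most $P\tau^{7/4}\alpha^{1/7}\le P\alpha^{1/8}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The number of steps is $(JT+1)N+1\le\alpha^{-5}$.

We first examine the output. Let $\theta=\theta_J\ge1$, let $y$ be the last anchor, and put $x^*=\hat x(y)$ and $z^*=x^*-\nabla F(x^*)/\theta$. The output $q$ lies in $\prox_{G/\theta}(z)$, where $\E|z-z^*|\le P\alpha$ by Lemma \ref{inner}. Comparing $q$ with any $a\in\dom G$ in the definition of the backward step gives
\[
 G(q)+\langle\nabla F(x^*),q-x^*\rangle+\tfrac\theta2|q-x^*|^2\le G(a)+\langle\nabla F(x^*),a-x^*\rangle+\tfrac\theta2|a-x^*|^2+4|z-z^*| .
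\]
The left side is at least $f(q)-F(x^*)$. We average the right side over a random $a$ which attains $G_\theta(x^*)$ in \eqref{hull}, and obtain
\begin{equation}\label{output}
 f(q)\le F(x^*)+G_\theta(x^*)+4|z-z^*|\le e_\theta(y)+4|z-z^*| .
\end{equation}

Next, consider any one update in a stage $i$, and let $w$ be the point at which it starts. We follow $\E\phi$ from there to the end. By \eqref{descent}, the updates of $w$ add at most $P\alpha^{1/8}$ in total. By \eqref{theta-change}, each change from $\theta_{j-1}$ to $\theta_j$ adds at most $1/(2J)$. We use this bound for $j=i+1$, for $j=J$, and on the event $B_j$. In the remaining cases \eqref{theta-change} gives $\nabla^2\phi_{\theta_{j-1}}\succeq-\epsilon^2I$ at the current point, because $\sigma^{-2}/J\le\epsilon^2/2$. By Lemma \ref{growth}, the change then adds at most $J^{-1}(\frac12v(\frac{j-1}J)+\epsilon)$. Since $v$ is non-increasing, Lemma \ref{saddle} and \eqref{output} yield
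\begin{equation}\label{master}
 \E f(q)\le\E\phi_{\theta_i}(w)+\frac12\int_{i/J}^\infty v(t)\,dt+\epsilon+P\alpha^{1/8}.
\end{equation}
We take $c$ so large that the last term is at most $\epsilon/2$. Applying \eqref{master} to the first update and using \eqref{initial} proves \eqref{main-1}.

Now let $F$ be $\nu$-strongly convex, and put $\nu'=\min(\nu,1-\epsilon)$. At least $\epsilon J/2$ stages satisfy $\nu'\le i/J<\nu'+\epsilon$. By \eqref{gradient-sum}, some update in one of them has $\E|\nabla\phi(w)|^2\le P\alpha^{6/7}$. For its anchor $y$ and for $\theta=\theta_i$, we have
\[
 \E|\nabla e_\theta(y)|^2\le P\alpha^{6/7}+625\sigma^2d\le\epsilon^2 .
\]
Since $\theta\le\nu+2\epsilon$, the function $F+G_\theta+\epsilon|\cdot-\hat x(y)|^2$ is convex on $D$. It has the subgradient $\nabla e_\theta(y)$ at $\hat x(y)$. Also $G_\theta\le G_\nu+\epsilon$, and $D$ has diameter at most $2$. Therefore
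\[
 e_\theta(y)=(F+G_\theta)(\hat x(y))+\tfrac1{20}|\nabla e_\theta(y)|^2\le\min_D(F+G_\nu)+5\epsilon+2|\nabla e_\theta(y)|+\tfrac1{20}|\nabla e_\theta(y)|^2 .
\]
Thus $\E\phi_{\theta_i}(w)\le\min_D(F+G_\nu)+8\epsilon$. Since $\frac12\int_{\nu'}^\nu v\le\epsilon/2$, inequality \eqref{master} gives \eqref{main-2}.
\end{proof}

\section{Lower Bounds}\label{lower-section}
We now show that the integral in Theorem \ref{main} cannot be reduced. It suffices to let $G$ be the indicator function of a compact subset $Q$ of the unit sphere. A backward step at $z$ then returns a maximizer of $\langle z,\cdot\rangle$ over $Q$, and the cells are the faces of $D=\conv Q$. We will also keep track of the worst integrality gap over all linear terms,
\begin{equation}\label{gap}
 \Gamma(F,Q)=\sup_{p\in\R^d}\Big(\min_{Q}\big(F+\langle p,\cdot\rangle\big)-\min_{\conv Q}\big(F+\langle p,\cdot\rangle\big)\Big).
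\end{equation}

\begin{theorem}\label{lower}
Let $0\le\nu<1$, let $\bar v:(\nu,1]\to[0,1]$ be non-increasing, let $\epsilon\in(0,\frac12]$, and let $m\ge2$ be an integer. In some dimension $d\le2m/\epsilon$ there are a fixed quadratic $F$ with $\nu I\preceq\nabla^2F\preceq I$, a random compact subset $Q$ of the unit sphere, and a backward step oracle for its indicator function $G$, with the following properties.
\begin{enumerate}
\item[(a)] For every realization of $Q$, the profile satisfies $v\le\bar v$ on $(\nu,1]$, and $\min f=\min_D(F+G_\nu)$. If $\nu=0$, then also $\Gamma(F,Q)\le2\sup_tt\,\bar v(t)$.
\item[(b)] Any randomized algorithm which knows $F$ and takes at most $n$ backward steps returns, with probability at least $1-2\epsilon^{-1}(n+1)e^{-m\epsilon^2/4}$, a point $q$ with
\[
 f(q)\ge\min f+\frac12\int_\nu^1\bar v(t)\,dt-\epsilon .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
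The idea is to start from a product of spheres on which $F$ is constant, and to attach a hidden spike to each factor.

Let $k_0=\lceil1/\epsilon\rceil$ and $t_i=\nu+(1-\nu)i/k_0$. Put $R_0=1$ and $R_i^2=\bar v(t_i)-\epsilon i/k_0$ for $1\le i\le k$. Here $k\le k_0$ is the last index for which this number is positive, and $k=0$ if there is none. Define $r_k=R_k$, and $r_i^2=R_i^2-R_{i+1}^2$ for $i<k$. Then $r_i^2\ge\epsilon/k_0\ge\epsilon^2/2$ for $i<k$.

Write points of $\R^d=(\R^m)^{k+1}$ as $a=(a_0,\dots,a_k)$, and let $a_{\ge i}=(a_i,\dots,a_k)$. Draw independent uniform unit vectors $h_0,\dots,h_k\in\R^m$. Let $C_i\subset\R^m$ be the convex hull of the point $R_ih_i$ and the ball of radius $r_i$ about the origin. We define
\[
 F(a)=\frac12\sum_{i=0}^kt_i|a_i|^2,\qquad D=\{a:~a_i\in C_i\text{ and }|a_{\ge i}|\le R_i\text{ for all }i\},\qquad Q=\{a\in D:|a|=1\}.
\]
The set $Q$ contains $Q_0=\{a:|a_i|=r_i\text{ for all }i\}$. On $Q_0$, summation by parts gives
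\begin{equation}\label{product-value}
 F=\frac\nu2+\frac12\sum_{i=1}^k(t_i-t_{i-1})R_i^2\ge\frac\nu2+\frac12\int_\nu^1\bar v(t)\,dt-\epsilon .
\end{equation}

To prove (a), take $a\in D$ with $|a|<1$. Suppose that $|a_{\ge j}|<R_j$ and that $a_j$ is an extreme point of $C_j$. Then $a_j\ne R_jh_j$, so $|a_j|=r_j$. It follows that $j<k$ and $|a_{\ge j+1}|<R_{j+1}$. Starting from $j=0$, we therefore reach an index $i$ such that
\begin{equation}\label{index}
\begin{gathered}
 a_j\text{ is extreme in }C_j\text{ and }|a_j|=r_j\text{ for }j<i,\\
 |a_{\ge j}|<R_j\text{ for }j\le i,\qquad a_i\text{ is not extreme in }C_i .
\end{gathered}
\end{equation}
Every norm constraint involving $a_i$ is slack. Hence $a\pm u\in D$ for some $u\ne0$ supported in block $i$. In particular $a$ is not extreme in $D$, which shows that $D=\conv Q$.

Let $C$ be a $t$-stiff face of $D$ with more than one point, where $t>\nu$. A point $a$ in its relative interior has $|a|<1$, so \eqref{index} applies. All points of $C$ share the extreme blocks $a_j$ with $j<i$, and so $\rad C\le R_i$. The direction $u$ is parallel to $C$ and has curvature $t_i$, so $t\le t_i$ and $i\ge1$. Thus $(\rad C)^2\le\bar v(t_i)\le\bar v(t)$, which proves $v\le\bar v$.

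Since $Q$ lies on the unit sphere, $G_\nu(x)=\frac\nu2(1-|x|^2)$ and $F+G_\nu\ge\nu/2$. The point $(h_0,0,\dots,0)\in Q$ has $F=\nu/2$. So both minima in (a) equal $\nu/2$.

Now let $\nu=0$ and let $a$ minimize $F+\langle p,\cdot\rangle$ over $D$. If $a\in Q$ there is no gap. Otherwise take $i$ as in \eqref{index}. Because the norm constraints are slack, $a_i$ minimizes the linear function $\langle t_ia_i+p_i,\cdot\rangle$ over $C_i$. The point $R_ih_i$ is also a minimizer, since otherwise the minimizer would be unique and hence extreme. Move $a_i$ toward $R_ih_i$ until $|a_{\ge i}|=R_i$. This produces a point of $Q$ and raises the objective by at most $\frac12t_i(2R_i)^2\le2\sup_tt\,\bar v(t)$. The proof of (a) is complete.

For (b), say that $z\in\R^d$ is \emph{detecting} if $R_i\langle z_i,h_i\rangle>r_i|z_i|$ for some $i$. This inequality cannot hold for $i=k$. A uniform unit vector $h\in\R^m$ satisfies $\mathbb P(\langle h,u\rangle>r)\le e^{-mr^2/2}$ for every unit vector $u$ and $r>0$ \cite[Lemma 2.2]{Ball}. So a fixed $z$ is detecting with probability at most $2\epsilon^{-1}e^{-m\epsilon^2/4}$.

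If $z$ is not detecting, then $\max_{C_i}\langle z_i,\cdot\rangle=r_i|z_i|$ for all $i$. In this case the oracle returns the valid answer $(r_iz_i/|z_i|)_i\in Q_0$, with a fixed unit vector in place of $z_i/|z_i|$ when $z_i=0$. This answer does not depend on the $h_i$. On the other hand, every $q\in Q\setminus Q_0$ is detecting. Indeed, it has a block with $|q_i|>r_i$, and then $\max_{C_i}\langle q_i,\cdot\rangle\ge|q_i|^2>r_i|q_i|$.

Fix the random seed of the algorithm and run it with the answers just described. This determines at most $n$ queries and one output, all independent of the $h_i$. With the stated probability none of them is detecting. The true run then coincides with this one, and its output lies either in $Q_0$ or outside $Q$, where $f=\infty$. The claim follows from \eqref{product-value}.
\end{proof}

The original iteration \eqref{xrda}, like BinaryConnect, evaluates gradients only on $\dom G$. No method with this restriction can satisfy \eqref{main-1} in polynomially many steps, which is why \eqref{epoch} samples at the running average.

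\begin{proposition}\label{vertex}
Let $G$ be the indicator function of $Q=\{\pm d^{-1/2}\}^d$ and let $m=\lfloor\sqrt d\rfloor$. There is a random smooth $F$, whose first three derivatives are bounded polynomially in $d$, with $F(0)=0$ and $\int v=O(d^{-1/2})$, such that the following holds. Any algorithm whose only access to $F$ consists of $n$ evaluations of $F$ and $\nabla F$ on $Q$ returns a point with $f\ge1$ with probability at least $1-(n+1)e^{-m/24}$.
\end{proposition}
\begin{proof}
Fix a smooth function $\chi$ with $\chi(0)=0$ and $\chi=1$ on $[\frac12,\infty)$. Let $A$ be an $m\times d$ matrix of independent random signs, and put $F(x)=\chi(|Ax|^2/m)$. The Hessian has rank at most $m$, and its diagonal entries are at most $t_0=2\sup_{[0,\infty)}(|\chi'|+|\chi''|)$. A $t$-stiff face of the cube therefore has dimension at most $m$, and is a vertex if $t>t_0$. This gives $\int v\le t_0m/d$.

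For fixed $q\in Q$, the quantity $|Aq|^2$ is a sum of $m$ independent variables $Z\ge0$ with $\E Z=1$ and $\E Z^2\le3$. Since $\E e^{-Z/6}\le e^{-1/8}$, we have $|Aq|^2>m/2$ with probability at least $1-e^{-m/24}$. In that case $F(q)=1$ and $\nabla F(q)=0$. We conclude as in the previous proof, by running the algorithm with these answers.
\end{proof}

\section{Applications}\label{applications}
We begin with sparsity and low rank. For $\beta>0$ and $0<b\le1$, define
\[
 \psi(0)=0,\qquad\psi(u)=\beta\max(1,|u|/b)\ \text{ for }0<|u|\le1,\qquad\psi(u)=\infty\ \text{ for }|u|>1 .
\]
Let $G(x)$ be the sum of $\psi$ over the entries of a vector $x$, or over the singular values of a matrix $x$. Write $\|x\|_0$ for the number of non-zero entries or the rank, and $\|x\|_1$ for the $\ell^1$ norm or the nuclear norm. Then $G\ge\beta\|\cdot\|_0$, and $D$ is the unit ball of the maximum norm or the operator norm. Let $\lambda_i$ be the supremum over $D$ of the $i$-th largest eigenvalue of $\nabla^2F$, with $\lambda_i=0$ for $i>d$.

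\begin{corollary}\label{rank}
Let $F$ be convex and $\delta>0$. Put $n(l)=l$ for vectors and $n(l)=l(l+1)/2$ for matrices. After rescaling as in Section \ref{setup}, annealed XRDA returns in polynomially many steps a point $q$ with
\[
 \E\big(F(q)+\beta\|q\|_0\big)\le\min_{x\in D}\Big(F(x)+\frac\beta b\|x\|_1\Big)+\frac\beta2\sum_{l\ge1}\log\Big(1+\frac{b^2\lambda_{n(l)}}{2\beta}\Big)+\delta .
\]
\end{corollary}
\begin{proof}
An entry or singular value of size less than $b$ can be rounded without bias to size $0$ or $b$. Hence $G_0\le(\beta/b)\|\cdot\|_1$ on $D$.

On $z\ge0$ the scalar map $\prox_{\gamma\psi}$ is monotone. It is single-valued except at $z_\gamma=\min_{u>0}(\gamma\psi(u)/u+u/2)>0$, where it equals $\{0,u_\gamma\}$ with $u_\gamma=\min(b,\sqrt{2\gamma\beta})$. For vectors, the cells are therefore cubes of side $u_\gamma$.

For matrices, von Neumann's trace inequality and its equality case show that the backward step applies $\prox_{\gamma\psi}$ to the singular values, in any singular value decomposition. So a proximal set consists of the matrices $X_0+u_\gamma USV^T$. Here the columns of $U$ and $V$ are singular vectors for the singular value $z_\gamma$, and $S$ ranges over all orthogonal projections. The convex hull of the projections is $\{0\preceq S\preceq I\}$, and each of its faces is isometric to $\{0\preceq S\preceq I_l\}$ for some $l$.

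In both cases a cell has dimension $n(l)$ and squared radius $lu_\gamma^2/4$ for some $l$. If it is $t$-stiff and $l\ge1$, then $\lambda_{n(l)}\ge t$ by the Courant-Fischer theorem. Thus
\[
 v(t)\le\tfrac14\min(b^2,2\beta/t)\cdot\#\{l\ge1:\lambda_{n(l)}\ge t\}.
\]
We integrate this bound using $\min(1,1/u)\le2/(1+u)$, and apply \eqref{main-2} with $\nu=0$.
\end{proof}

If the Hessian has rank at most $m$, only the terms with $l\le m$, or $l(l+1)/2\le m$, remain. These are the counts in the Shapley-Folkman and Barvinok-Pataki theorems. Corollary \ref{rank} also applies when the Hessian has full rank.

For example, suppose that $\lambda_i\le i^{-a}$ and that $F$ has a minimizer over $D$ with $\|x\|_1\le1$. For matrices and $a>\frac12$, take $b=1/k$, $\beta=k^{-2-2a}$ and $\delta=\beta k$. The sum in Corollary \ref{rank} is at most $k\int_0^\infty\log(1+2^{a-1}u^{-2a})\,du=O(k)$. Hence
\[
 \E\operatorname{rank}(q)=O(k),\qquad\E F(q)-\min_DF=O(k^{-1-2a}),
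\]
with constants depending only on $a$. For vectors and $a>1$, the choice $\beta=k^{-2-a}$ gives $O(k)$ non-zero entries and error $O(k^{-1-a})$ in the same way.

Both exponents are optimal. On $m\times m$ matrices, $F(X)=\frac12m^{-2a}|X-I/m|^2$ satisfies the hypotheses and is at least $\frac14m^{-1-2a}$ whenever $\operatorname{rank}X\le m/2$. For vectors one uses $\frac12m^{-a}|x-\mathbf 1/m|^2$ on $\R^m$. By comparison, the Frank-Wolfe method guarantees error $O(1/k)$ with $k$ atoms \cite{Jaggi}. For least squares, faster rates for a greedy method under entropy conditions are given in \cite{OGA}.

Our second application concerns subsets of a sphere. After translation and scaling, these include matchings, spanning trees and all other families of $0/1$ vectors, as well as orthogonal matrices and projections of a given rank. The backward step is then a linear optimization over the set.

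\begin{corollary}\label{sphere}
Let $Q$ be a compact subset of the unit sphere, let $F$ be a convex quadratic with $\nabla^2F\preceq I$, and suppose that $\Gamma(F,Q)\le\Gamma$, where $0<\Gamma\le\frac12$. Then annealed XRDA returns $q\in Q$ with
\[
 \E F(q)\le\min_{\conv Q}F+\Gamma\log\frac{e}{2\Gamma}+10\epsilon .
\]
For fixed $\Gamma$ and $\epsilon$, no algorithm using $e^{o(d)}$ linear optimizations can guarantee $\E F(q)\le\min_QF+\frac14\Gamma\log\frac{2e}\Gamma-\epsilon$ on this class of problems.
\end{corollary}
\begin{proof}
Let $C$ be the face of $\conv Q$ on which a linear function is minimal. Adding a large multiple of this function in \eqref{gap} and passing to the limit shows, by compactness, that $\Gamma(F,Q\cap C)\le\Gamma$. Every face is reached by a finite chain of such steps, so this holds for all faces.

Now let $C$ be a $t$-stiff face and let $x$ be its point of least norm. For $a\in C$ we have $\langle a,x\rangle\ge|x|^2$, and so $|a-x|^2\le1-|x|^2$. Thus $(\rad C)^2\le1-|x|^2$. The face $C'=\{a\in C:\langle a,x\rangle=|x|^2\}$ contains $x$, and every $a\in Q\cap C'$ has $|a-x|^2=1-|x|^2$. Taking $p=-\nabla F(x)$ in the definition of $\Gamma(F,Q\cap C')$ gives $\Gamma\ge\frac t2(1-|x|^2)$.

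It follows that $v(t)\le\min(1,2\Gamma/t)$ on $(0,1]$, and the upper bound follows from \eqref{main-2}. The lower bound is Theorem \ref{lower} with $\nu=0$, $\bar v(t)=\min(1,\Gamma/(2t))$, accuracy $\epsilon/2$, and $m\to\infty$.
\end{proof}

For the cube, guarantees within logarithmic factors of the hereditary discrepancy are due to Bansal \cite{Bansal} and, for quadratic objectives, to Larsen \cite{Larsen}. Corollary \ref{sphere} gives a guarantee of this kind on every compact subset of a sphere, and shows that in this generality the logarithm cannot be removed.

\section{Conclusion}
For a non-convex regularizer, the backward step size of XRDA determines which relaxation the method solves. Decreasing it slowly leads from the convex relaxation to the original problem at a cost of at most $\frac12\int v$, and in the worst case no method with subexponentially many backward steps pays less.

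These results locate the boundary between polynomial and exponential cost. The degree of our polynomial is large, and finding the best dependence on $d$ and $\epsilon$ remains open. Our lower bounds concern oracle access to $G$, so they leave room for better guarantees for particular, explicitly known regularizers.

\end{document}
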